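# On the Optimal Error Exponent of Partial Recovery in the Stochastic Block Model with Side Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—A reliable community detection method should be very unlikely to mislabel a large part of the network. Optimal rates are known for exact recovery and for the expected number of mistakes, but they do not give the smallest achievable probability of mislabeling a constant fraction $\delta$ of the nodes. In this paper, we determine the exponent of this probability for the two-community stochastic block model with side information. For soft decisions, we obtain a closed form for every $\delta<1/2$, every graph density and arbitrary feature distributions. For balanced hard decisions, we obtain a different closed form on an explicit interval of $\delta$. Maximum likelihood, which is optimal for exact recovery, is in general strictly suboptimal in both cases, while a polynomial-time algorithm approaches the optimal exponents. The main tool is a new Turán-type inequality for families of events.**

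## I. Introduction

Community detection infers the labels of the nodes of a graph from its edges and, when they are available, from node features. For the stochastic block model (SBM) with two equal communities and $m$ features per node, Zhao, Sima and Huang [1] studied the optimal error rate of exact recovery. Their exponent combines two Rényi divergences and is attained by maximum likelihood (ML). The dominant error event is the exchange of two nodes.

A more serious failure is that a constant fraction $\delta$ of the labels is wrong. Its probability is harder to minimize, for two reasons. The mislabeled nodes interact through order $n^2$ pairs, so the problem does not reduce to tests at single nodes. Also, an estimator can hedge between competing labelings, and it may be defeated by a large set of labelings no two of which would defeat it.

This paper finds the optimal exponent. For edge probabilities $p,q$ and feature distributions $p_0,p_1$, put

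$$\Gamma=\frac{n^2}{2}D_{1/2}(\mathrm{Bern}(p)\|\mathrm{Bern}(q)),\qquad \Phi=\frac{nm}{2}D_{1/2}(p_0\|p_1),\qquad \kappa=\frac{q(1-p)}{p(1-q)}. \tag{1}$$

Under the assumptions of Theorems 1 and 2, the misclassification rate exceeds $\delta$ with probability $e^{-(1+o(1))E}$, where $E$ is as follows.

| Estimator | Exponent $E$ | Range |
|---|---|---|
| Maximum likelihood | $\min\{\delta(1-\delta)\Gamma+\delta\Phi,\ \Phi\}$ | $\delta<1/2$ |
| Best balanced labeling | $\min\{\delta(1-\delta/2)\Gamma+\delta\Phi,\ \Phi\}$ | $\delta\le\kappa/16$ |
| Best soft decision | $\min\{2\delta(1-2\delta)\Gamma+2\delta\Phi,\ \Phi\}$ | $\delta<1/2$ |

In particular, ML needs twice the tolerance to match the best soft decision. We also treat the model without features, where a topological obstruction appears at large $\delta$. For every $\delta$, including values for which we have no closed form, we approach the optimal exponent in polynomial time.

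Section II discusses earlier work and Section III defines the model. Sections IV and V treat soft and hard decisions. Section VI removes the side information, Section VII gives the algorithm, and Section VIII concludes.

We write $x_+=\max(x,0)$, and $\operatorname{avg}$ for an average over $i\in[n]$ or $(i,j)\in[n]^2$. For a matrix $M$, $\|M\|=\max_{u,v\in\{\pm1\}^n}u^TMv$. The Rényi divergence is $D_{1/2}(P\|P')=-2\log\sum\sqrt{PP'}$, and $I=D_{1/2}(\mathrm{Bern}(p)\|\mathrm{Bern}(q))$.

## II. Related Works

The exact recovery threshold was found in [2], [3] and extended to side information in [4], [5]. The closest work is [1], whose model we use. The optimal exponential rate of the misclassified fraction was found in [6]; see [7] for semidefinite programming and [8] for Gaussian features. These rates describe the mean or the typical number of mistakes. Pairwise Chernoff bounds, as in [1], [6], [9], give tail bounds for likelihood maximization, and the ML achievability bound below is of this kind. To our knowledge, the optimal exponent at a constant tolerance was not known, even without side information.

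Several ingredients have precedents. Our covering rule is an instance of the large-deviation minimax principle in [10]. The tilting argument goes back to [11], and the multivariate Chernoff divergence appears in hypothesis exclusion [12]. Fractional Chebyshev radii are used in zero-rate list decoding [13]. The gain of a factor two from soft decisions parallels generalized minimum distance decoding [14]. The algorithm uses weak regularity [15], [16] and the duality proof of the dense model theorem [17].

The main new steps are Lemmas 3 and 4, which identify the cheapest sets of labelings that defeat every estimator. The first step of Lemma 3 is modeled on the proof of Mantel's theorem.

## III. Mathematical Models

Let $n$ be even and $\mathcal Y=\{y\in\{\pm1\}^n:\sum_iy_i=0\}$.

**Definition 1** (SBM with side information [1])**.** *Let $0<q<p<1$ and draw $Y$ uniformly from $\mathcal Y$. Given $Y$, all observations are independent. Nodes $i\ne j$ are joined with probability $p$ if $Y_i=Y_j$, and $q$ otherwise. Node $i$ has $m$ features in a countable alphabet, drawn from $p_0$ if $Y_i=1$ and from $p_1$ otherwise.*

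We assume $D_{1/2}(p_0\|p_1)<\infty$. We write $G$ for the adjacency matrix, $\omega$ for the whole observation, and $P_y(\omega)$ for its probability given $Y=y$. For $z\in[-1,1]^n$, the loss is

$$d(z,y)=\frac{\|z-y\|_1}{2n}=\frac12\Big(1-\frac{\langle z,y\rangle}{n}\Big).$$

A *hard decision* is a balanced labeling $z\in\mathcal Y$, as in [1], and its loss is the misclassified fraction. A *soft decision* is any $z\in[-1,1]^n$. Its loss is the probability of mislabeling a uniformly chosen node when node $i$ is labeled $+1$ with probability $(1+z_i)/2$. Random rounding does not make the two problems equivalent, because its fluctuations have probability $e^{-O(n)}$, far above the probabilities studied here.

**Definition 2** (Error probability at tolerance $\delta$)**.** *Fix $\delta\in(0,1/2)$. The error probability of an estimator $\hat Y$ is $P(d(\hat Y,Y)>\delta)$. Its minima over soft and hard estimators are $P_e^{\rm soft}$ and $P_e^{\rm hard}$. Its value for the ML estimator over $\mathcal Y$ is $P_e^{\rm ML}$.*

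Some results use the *regular regime*:

- $p=aL/n$ and $q=bL/n$, where $a>b>0$ are fixed, $L\to\infty$, and $p$ is bounded away from $1$;
- $m=\lfloor\gamma L\rfloor$ for a fixed $\gamma\ge0$, and $p_0\ne p_1$ are fixed positive distributions on a finite alphabet.

The dense and sparse settings of [1] correspond to $L=n$ and $L=\log n$. Finally, define

$$f(x)=x(1-x)\Gamma+x\Phi,\qquad c(t)=-\log\big(p^tq^{1-t}+(1-p)^t(1-q)^{1-t}\big).$$

## IV. Error Exponent for Soft Decisions

**Theorem 1.** *Let $p,q,m,p_0,p_1$ depend on $n$ in any way such that $mD_{1/2}(p_0\|p_1)\to\infty$. For every fixed $\delta\in(0,1/2)$,*

$$-\log P_e^{\rm soft}=(1+o(1))\min\{f(2\delta),\Phi\}. \tag{2}$$

The theorem identifies a critical number of features. If $mD_{1/2}(p_0\|p_1)>2\delta nI$, the exponent is set by a block of $2\delta n$ nodes whose orientation relative to the other nodes becomes ambiguous. Below this number, it is set by ambiguity of the global orientation, and a stronger graph does not help.

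### A. Proof of Theorem 1

The first two lemmas apply to any decision set and loss considered in this paper, and $P_e$ denotes the corresponding optimum. Call $S\subseteq\mathcal Y$ *uncoverable* if no decision has loss at most $\delta$ for every $y\in S$.

For a distribution $\nu$ on $\mathcal Y$, let $\mu_i=\mathbb E_\nu y_i$ and $W_{ij}=\mathbb E_\nu y_iy_j$. By independence,

$$\sum_\omega\prod_yP_y(\omega)^{\nu(y)}=e^{-C(\nu)},\qquad C(\nu)=\sum_{i<j}c\Big(\frac{1+W_{ij}}2\Big)+m\sum_ic_X\Big(\frac{1+\mu_i}2\Big), \tag{3}$$

where $c_X(t)=-\log\sum p_0^tp_1^{1-t}$. Put $\varphi(w)=(1-|w|)(1+\kappa|w|)$. We claim that

$$C(\nu)\ge\Psi(\nu):=\frac\Gamma2\operatorname{avg}\varphi(W_{ij})+\Phi\operatorname{avg}(1-|\mu_i|). \tag{4}$$

The feature term follows because $c_X$ is concave and nonnegative. For the graph term, $-c''(t)=r_t(1-r_t)\log^2\kappa$ with $r_t\in[q,p]$. Hence $-c''\in[\kappa v,v]$, where $v=p(1-q)\log^2\kappa$. It follows that $I/2=c(1/2)\le v/8$. On each half of $[0,1]$, $c((1+w)/2)$ exceeds its chord by at least $\kappa v|w|(1-|w|)/8$. This proves (4).

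If $\nu$ is uniform on two labelings at distance $x$, then $C(\nu)=\Psi(\nu)=f(x)$.

**Lemma 1.** *Let $\lambda(\omega)=\max_S\min_{y\in S}P_y(\omega)$, with the maximum over uncoverable sets. Then*

$$2^{-n}\sum_\omega\lambda(\omega)\le P_e\le\sum_\omega\lambda(\omega). \tag{5}$$

*If every uncoverable set supports a distribution with $\Psi(\nu)\ge E\ge n$, then $-\log P_e\ge E-O(n^{1/3}E^{2/3})$.*

*Proof.* For each $\omega$, every decision fails for some $y$ with $P_y(\omega)\ge\lambda(\omega)$. This gives the lower bound.

For the upper bound use the *covering rule*: order the labelings by decreasing likelihood, and output a decision that covers the longest initial segment. If it fails, the labelings up to and including $Y$ form an uncoverable set. Thus $P_Y(\omega)\le\lambda(\omega)$, which proves (5).

Let $\hat\nu$ be the empirical distribution of $k$ independent samples from $\nu$. We claim that

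$$\mathbb E\Psi(\hat\nu)\ge(1-2/\sqrt k)\Psi(\nu). \tag{6}$$

Indeed, let $\hat t$ be the empirical frequency of an event of probability $t\le1/2$. Then $\mathbb E\min(\hat t,1-\hat t)=t-\mathbb E(2\hat t-1)_+$. For $t\ge1/4$, the last expectation is at most $\mathbb E|\hat t-t|\le2t/\sqrt k$. For $t<1/4$, it is at most $2\mathbb E(\hat t-t)^2\le2t/k$. Also $\mathbb E\hat t(1-\hat t)=(1-1/k)t(1-t)$. Since $\varphi(w)=(1-\kappa)(1-|w|)+\kappa(1-w^2)$, (6) follows.

So for each $\omega$ there is a $k$-tuple of labelings whose empirical distribution satisfies $\lambda(\omega)\le\prod_yP_y(\omega)^{\hat\nu(y)}$ and $\Psi(\hat\nu)\ge(1-2/\sqrt k)E$. Summing (3) over at most $2^{nk}$ such tuples gives

$$P_e\le2^{nk}\exp\big(-(1-2/\sqrt k)E\big).$$

Take $k=\lceil(E/n)^{2/3}\rceil$. □

**Lemma 2.** *Let $S$ be uncoverable, and suppose that a group of node permutations acts transitively on $S$. Let $\nu$ be uniform on $S$.*

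1. *In the regular regime, $-\log P_e\le C(\nu)+o(nL)$.*
2. *For arbitrary parameters, if $S$ is a pair at distance $x$, then $-\log P_e\le f(x)+2\sqrt{f(x)}+3f(x)/\sqrt{xn}+n$.*

*Proof.* Let $Q=e^{C(\nu)}\prod_yP_y^{\nu(y)}$, which is a product distribution. On its support put $\Lambda_y=\log P_y-\sum_u\nu(u)\log P_u$. The means $\mathbb E_Q\Lambda_y$, $y\in S$, are equal by symmetry and sum to zero, so they vanish. By (5) and Jensen's inequality,

$$P_e\ge2^{-n}\exp\Big(-C(\nu)-\mathbb E_Q\max_{y\in S}|\Lambda_y|\Big).$$

In the regular regime, $\Lambda_y$ is a sum of independent bounded terms with total variance $O(nL)$. Bernstein's inequality and $|S|\le2^n$ bound the expected maximum by $O(n\sqrt L)$. This proves part 1.

For part 2, regard each edge indicator and each node's feature vector as one observation. Suppose its two laws have Rényi divergence $D$. Its contribution $s$ to $\Lambda_y$ satisfies $\mathbb E_Qe^{\pm s}\le e^{D/2}$. With $\sigma^2=\mathbb E_Qs^2$, convexity of $\cosh\sqrt{\cdot}$ gives

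$$D/2\ge\log\cosh\sigma\ge\sigma^2/(2+2\sigma).$$

Hence $\sigma^2\le2D+2D^2$. The divergences sum to $2f(x)$, and each nonzero value occurs at least $xn$ times. Thus $\operatorname{Var}_Q\Lambda_y\le4f(x)+8f(x)^2/(xn)$. The two variables $\Lambda_y$ are negatives of each other, so part 2 follows. □

Any two balanced labelings are exchanged by a node permutation, so part 2 applies to every uncoverable pair. The next inequality will show that no larger set is cheaper than the best pair.

**Lemma 3.** *Consider a finite indexed family of events in a finite probability space $(\Omega,\nu)$, with weights $w_A>0$. Suppose that $\nu(A)\le1/2$ for every member and that $\sum_Aw_A\mathbb 1_A\le1$ everywhere. Then*

$$\sum_{A,B}w_Aw_B\big(2\nu(A\triangle B)-1\big)_+\le2. \tag{7}$$

The constant is sharp. Equality holds for any partition into two or three events of probability at most $1/2$, with unit weights.

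*Proof.* Put $g_A=1-2\nu(A)\ge0$ and

$$k(A,C)=2\nu(A\triangle C)-1=2\nu(C\setminus A)-2\nu(C\cap A)-g_A,\qquad K=k_+.$$

Call two events *adjacent* if $k(A,C)>0$. Define

$$R(A)=\sum_Cw_CK(A,C),\qquad e_A=R(A)-2\nu(A).$$

Since $\sum w_A\nu(A)\le1$, it suffices to prove $\sum w_Ae_A\le0$.

*Step 1: adjacent members satisfy $e_A+e_B\le0$.* Let $u,v,r,o$ be the probabilities of $A\setminus B$, $B\setminus A$, $A\cap B$ and $(A\cup B)^c$. Adjacency gives $2v>g_A$ and $2u>g_B$. Also $g_A+g_B=2(o-r)$, so $r\le o$. Define $h\ge0$ on these four regions, respectively, by

$$2-g_B/u,\qquad2-g_A/v,\qquad0,\qquad2+2r/o.$$

The last value is irrelevant if $o=0$. For an event $C$, let $c_v$ and $c_o$ be its probability inside the second and fourth regions. Since $c_v\le v$ and $c_o\le o$,

$$k(A,C)\le2c_v+2c_o-g_A\le\int_Ch\,d\nu,$$

$$k(A,C)+k(B,C)\le4c_o-2(o-r)\le\int_Ch\,d\nu.$$

The first bound also holds for $k(B,C)$. Hence $K(A,C)+K(B,C)\le\int_Ch\,d\nu$. Summing with weights $w_C$ gives

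$$R(A)+R(B)\le\int h\,d\nu=2-g_A-g_B=2\nu(A)+2\nu(B).$$

*Step 2: members with positive excess.* Let $\mathcal P=\{A:e_A>0\}$. By Step 1, no two members of $\mathcal P$ are adjacent. For $A\in\mathcal P$, let $\theta_A$ be the total weight of its neighbors. We have

$$R(A)\le2\nu(A)\theta_A,\qquad R(A)\le2(1-\nu(A))-g_A\theta_A.$$

The second bound says $e_A\le g_A(2-\theta_A)$. Therefore

$$1<\theta_A<2. \tag{8}$$

Let $\alpha=\sum_{A\in\mathcal P}w_A\nu(A)$. Since $K(A,C)\le(2\nu(A)+2\nu(C)-1)_+\le4\nu(A)\nu(C)$, each $A\in\mathcal P$ has $R(A)\le4\nu(A)(1-\alpha)$. Hence $\alpha\le1/2$.

*Step 3: one member pays for all its neighbors in $\mathcal P$.* Fix $B\notin\mathcal P$, and let $\mathcal A$ be its neighbors in $\mathcal P$. We show that

$$e_B+\sum_{A\in\mathcal A}w_Ae_A\le0. \tag{9}$$

If $w(\mathcal A):=\sum_{\mathcal A}w_A\le1$, this follows from Step 1 and $e_B\le0$. Suppose $w(\mathcal A)>1$, and put

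$$s=\sum_{\mathcal A}w_A\nu(A\setminus B),\qquad s'=\sum_{\mathcal A}w_A\nu(A\cap B),\qquad T(C)=\sum_{\mathcal A}w_AK(A\setminus B,C).$$

Then

$$0<\sum_{\mathcal A}w_AK(A,B)=2s-2s'-w(\mathcal A)g_B. \tag{10}$$

Together with $s\le\alpha\le1/2$, this shows that $\beta=(2s-g_B)/\nu(B)$ lies in $[0,2]$. For a member $C$, write $c_0=\nu(C\setminus B)$ and $c_1=\nu(C\cap B)$. We claim that

$$T(C)+K(B,C)\le2c_0+\beta c_1. \tag{11}$$

Suppose first that $C$ is adjacent to $B$. Let $O=(B\cup C)^c$, so that $K(A\setminus B,C)\le(2\nu(A\cap O)-g_C)_+$. The function $x\mapsto(2x-g_C)_+$ is convex and vanishes at zero, and $\sum_{\mathcal A}w_A\nu(A\cap O)\le\nu(O)$. Bounding this function by its chord on $[0,\nu(O)]$ gives

$$T(C)\le2\nu(O)-g_C=g_B+2c_1.$$

Adding $K(B,C)=2c_0-2c_1-g_B$ proves (11).

Suppose next that $K(B,C)=0$. We use

$$k(A\setminus B,C)\le2\nu(A\setminus B)-g_C,\qquad g_C=g_B+2(\nu(B)-c_1)-2c_0.$$

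If the members contributing to $T(C)$ have total weight at least $1$, then

$$T(C)\le2s-g_C=\beta\nu(B)-2(\nu(B)-c_1)+2c_0\le\beta c_1+2c_0.$$

Otherwise, note that $0\le2\nu(A\setminus B)-g_B\le2\nu(B)$ for all $A\in\mathcal A$. This gives

$$k(A\setminus B,C)\le\big(2\nu(A\setminus B)-g_B\big)\frac{c_1}{\nu(B)}+2c_0.$$

Summing over the contributing members yields $T(C)\le(2s-w(\mathcal A)g_B)c_1/\nu(B)+2c_0$. So (11) holds in all cases.

Now sum (11) over $C\notin\mathcal A$. The members of $\mathcal A$ already use mass $s$ outside $B$, so

$$\sum_{C\notin\mathcal A}w_C\big(T(C)+K(B,C)\big)\le2(1-\nu(B)-s)+\beta\nu(B)=1.$$

For $A\in\mathcal A$, we have $K(A,C)\le K(A\setminus B,C)+2\nu(A\cap B)$. The neighbors of $A$ lie outside $\mathcal A$, and by (8) they have total weight less than $2$. Using (10),

$$R(B)+\sum_{\mathcal A}w_AR(A)\le1+4s'+(2s-2s'-g_B)=2\nu(B)+2(s+s').$$

This is (9).

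*Step 4.* Multiply (9) by $w_B$ and sum over $B\notin\mathcal P$:

$$\sum_{B\notin\mathcal P}w_Be_B+\sum_{A\in\mathcal P}\theta_Aw_Ae_A\le0.$$

Since $\theta_A>1$ and $e_A>0$ on $\mathcal P$, we conclude that $\sum_Aw_Ae_A\le0$. □

*Proof of Theorem 1.* Let $S$ be uncoverable. Its radius

$$\rho=\min_{z\in[-1,1]^n}\max_{y\in S}d(z,y)$$

lies in $(\delta,1/2]$. The minimax theorem gives an optimal $z$ and a distribution $\nu$ on $S$ such that $d(z,y)=\rho$ on the support of $\nu$, and $z_i=\operatorname{sign}\mu_i$ whenever $\mu_i\neq0$. In particular, $\operatorname{avg}(1-|\mu_i|)=2\rho$.

On the support of $\nu$, give the event $\{y_i=-1\}$ weight $(1+z_i)/(2n)$ and the event $\{y_i=1\}$ weight $(1-z_i)/(2n)$. The weights sum to $1$. Every event of positive weight has probability at most $1/2$, and $\sum_Aw_A\mathbb 1_A(y)=d(z,y)=\rho$. For events $A,B$ belonging to nodes $i,j$,

$$|W_{ij}|=|k(A,B)|=-k(A,B)+2K(A,B).$$

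The weighted sum of $-k(A,B)$ is $\mathbb E_\nu\big(\sum_Aw_A(1-2\cdot\mathbb 1_A)\big)^2=(1-2\rho)^2$. Lemma 3, applied with weights $w_A/\rho$, bounds the weighted sum of $K$ by $2\rho^2$. Therefore

$$\operatorname{avg}(1-|W_{ij}|)\ge4\rho(1-2\rho),\qquad\text{so}\qquad\Psi(\nu)\ge f(2\rho). \tag{12}$$

Since $f$ is concave, $f(2\rho)\ge E:=\min\{f(2\delta),f(1)\}$. Also $E\ge2\delta\Phi$, so $E/n\to\infty$. Lemma 1 now gives $-\log P_e^{\rm soft}\ge(1-o(1))E$.

Conversely, the triangle inequality shows that every pair at distance greater than $2\delta$ is uncoverable. Apply Lemma 2 to a pair at the smallest such distance, which is $2\delta+O(1/n)$, and to a pair $\{y,-y\}$. □

## V. Error Exponent for Hard Decisions

**Theorem 2.** *In the regular regime with $\gamma>0$, for every fixed $\delta\in(0,1/2)$,*

$$-\log P_e^{\rm ML}=(1+o(1))\min\{f(\delta),\Phi\}. \tag{13}$$

*If also $\delta\le\kappa/16$, then*

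$$-\log P_e^{\rm hard}=(1+o(1))\min\{\delta(1-\delta/2)\Gamma+\delta\Phi,\ \Phi\}. \tag{14}$$

Whenever $\Phi>\delta\Gamma$, the exponent (13) is strictly smaller than (2). It is also strictly smaller than (14) where that formula applies. To defeat ML, it is enough to make the orientation of a block of $\delta n$ nodes ambiguous. To defeat every balanced labeling, the structure inside the block must be erased too, at an additional cost of $\delta^2\Gamma/2$.

### A. Proof of Theorem 2

**Lemma 4.** *Let $\delta\le\kappa/16$. Suppose that $S$ is uncoverable by hard decisions and has diameter at most $2\delta$. Then some distribution $\nu$ on $S$ satisfies*

$$\Psi(\nu)\ge\delta(1-\delta/2)\Gamma+\delta\Phi-O\big((\Gamma+\Phi)/\sqrt n\big).$$

*Proof.* For each $\xi\in\{\pm1\}^n$, fix a farthest labeling $y(\xi)\in S$. Let $\mathcal Z=\{z\in[-1,1]^n:\sum z_i=0\}$. Given $z\in\mathcal Z$, draw the $\xi_i$ independently with means $z_i$, and put $\mu(z)=\mathbb Ey(\xi)$.

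By Brouwer's theorem, the map $z\mapsto\operatorname{Proj}_{\mathcal Z}(z+\mu(z))$ has a fixed point $z$. Let $\nu$ be the corresponding law of $y=y(\xi)$. The point $z$ maximizes $\langle\cdot,\mu\rangle$ over $\mathcal Z$. Hence there is $\tau\in[-1,1]$ such that

$$z_i<1\Rightarrow\mu_i\le\tau,\qquad z_i>-1\Rightarrow\mu_i\ge\tau.$$

Since $\xi$ is at distance $|\sum\xi_i|/(2n)$ from $\mathcal Y$,

$$\delta':=\mathbb Ed(\xi,y)\ge\delta-1/(2\sqrt n).$$

Put $X=\operatorname{avg}(1-|\mu_i|)$ and $V=\operatorname{avg}|\mu_i|(1-|\mu_i|)$. Their sum is twice the expected distance between two independent samples from $\nu$, so $X+V\le4\delta$.

Let $a_i=P(\xi_i=1,y_i=-1)$ and $b_i=P(\xi_i=-1,y_i=1)$. Balance gives $\operatorname{avg}a_i=\operatorname{avg}b_i=\delta'/2$. If $\tau\ge0$, then $a_i>0$ implies $\mu_i\ge0$, and so $2a_i\le1-|\mu_i|$. If $\tau<0$, the same bound holds for $b_i$. In either case $X\ge\delta'$.

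Define

$$s_i=1-\mu_i^2-(1+\tau)a_i-(1-\tau)b_i,\qquad\pi_i=P(y_i=\xi_i).$$

Then $\operatorname{avg}s_i=X+V-\delta'$. If $z_i=\pm1$, the conditions on $\tau$ give $s_i\ge(1-\mu_i^2)/2$. Otherwise $\mu_i=\tau$, and

$$s_i=(1+\tau)P(y_i=\xi_i=-1)+(1-\tau)P(y_i=\xi_i=1)\ge(1-|\mu_i|)\pi_i.$$

In both cases,

$$\min\{1-|\mu_i|,2\pi_i\}\le2s_i+|\mu_i|(1-|\mu_i|). \tag{15}$$

We now bound the covariances $C_{ij}=W_{ij}-\mu_i\mu_j$. Let $H_i=n^{-1}\sum_j\operatorname{sign}(C_{ij})y_j$. The diameter bound gives $|H_i-\mathbb EH_i|\le4\delta$. Comparing $y_i$ with its most likely value, and then with $-\xi_i$, we obtain

$$\frac1n\sum_j|C_{ij}|=\operatorname{Cov}(y_i,H_i)\le4\delta\min\{1-|\mu_i|,2\pi_i\}+\frac1n\sum_j|\operatorname{Cov}(\xi_i,y_j)|.$$

The $\xi_i$ are independent, so Bessel's inequality gives $\sum_i\operatorname{Cov}(\xi_i,y_j)^2\le1$. With (15),

$$\operatorname{avg}|C_{ij}|\le4\delta\big(2(X-\delta')+3V\big)+n^{-1/2}.$$

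Finally, $\varphi$ is $2$-Lipschitz, and $\operatorname{avg}\varphi(\mu_i\mu_j)=2X-X^2+\kappa V(2-2X-V)$. It follows that

$$\operatorname{avg}\varphi(W_{ij})\ge2\delta'-\delta'^2+(X-\delta')(2-24\delta)+V\big(2\kappa(1-4\delta)-24\delta\big)-\frac2{\sqrt n}.$$

The coefficients of $X-\delta'$ and $V$ are nonnegative when $\delta\le\kappa/16$. Substituting this bound and $X\ge\delta'$ in (4) proves the lemma. □

*Proof of (14).* If an uncoverable set contains a pair at distance $x>2\delta$, that pair has $\Psi=f(x)\ge\min\{f(2\delta),\Phi\}$. This is at least the claimed exponent, because $\delta\le1/16$. Otherwise Lemma 4 applies. Lemma 1 then gives achievability.

For the converse, take a set $U$ whose size is the smallest even integer above $\delta n$. Fix balanced labels on $U^c$, and let $S$ consist of all their balanced extensions. Suppose that $z\in\mathcal Y$ has $|U|/2+j$ positive labels in $U$. It then disagrees with the fixed labels in at least $|j|$ places. Some member of $S$ also disagrees with it in $|U|-|j|$ places inside $U$. Thus $S$ is uncoverable.

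Under the uniform distribution on $S$, we have $\mu_i=0$ on $U$, and $W_{ij}=O(1/n)$ for every pair of distinct nodes meeting $U$. Hence $C(\nu)=\delta(1-\delta/2)\Gamma+\delta\Phi+o(nL)$. Apply Lemma 2 to $S$ and to $\{y,-y\}$. □

*Proof of (13).* If ML fails, some $y$ with $d(y,Y)>\delta$ is at least as likely as $Y$. By (3) and the union bound, $P_e^{\rm ML}\le2^n\exp(-\min\{f(\delta),\Phi\})$. Lemma 2 for $\{y,-y\}$ shows that the exponent is at most $(1+o(1))\Phi$.

For the other converse, fix $x\in(\delta,1/2)$. Take $y,y'$ that differ on a set $U$ of size $xn+O(1)$, and let $Q$ be the tilted law of this pair, defined as in Lemma 2. Up to a constant, the log-likelihood of $u\in\mathcal Y$ is

$$\ell(u)=\tfrac14\log(1/\kappa)\,u^TGu+\tfrac12\langle h,u\rangle, \tag{16}$$

where $h_i$ is the feature log-likelihood ratio of node $i$. By Bernstein's inequality, $\max_u|\ell(u)-\mathbb E_Q\ell(u)|=o(nL)$ with $Q$-probability $1-o(1)$.

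Put $\alpha=n^{-1}\sum_{U^c}u_iy_i$, $\beta=n^{-1}\sum_Uu_iy_i$ and $\eta=n^{-1}\sum_Uu_i$. Up to $O(1/n)$, these satisfy $|\alpha|+|\eta|\le1-x$ and $|\beta|+|\eta|\le x$. Under $Q$, edges between $U$ and $U^c$ have a common probability $r\in(q,p)$. Therefore

$$n^{-2}\mathbb E_Qu^TGu=\tfrac12(p-q)(\alpha^2+\beta^2)+(p+q-2r)\eta^2+O(p/n).$$

Since $p+q-2r<p-q$ and $x<1/2$, the main term is maximal exactly when $\eta=0$, $|\alpha|=1-x$ and $|\beta|=x$.

Let $D_0=D(p_0\|p_1)$ and $D_1=D(p_1\|p_0)$ be the Kullback–Leibler divergences. For $i\in U$, the mean $\mathbb E_Qh_i/m$ lies strictly between $-D_1$ and $D_0$. Hence

$$\frac{\mathbb E_Q\langle h,u\rangle}{nm}=\frac{D_0+D_1}2\alpha+D'\eta,\qquad|D'|<\frac{D_0+D_1}2.$$

This is maximal exactly when $\alpha=1-x$.

So with $Q$-probability $1-o(1)$, ML lies within $o(1)$ of $y$ or $y'$, and it fails for the other one. The proof of Lemma 2 also gives $\min(P_y,P_{y'})\ge e^{-f(x)-o(nL)}Q$ with $Q$-probability $1-o(1)$. Thus $P_e^{\rm ML}\ge e^{-f(x)-o(nL)}$. Let $x$ decrease to $\delta$. □

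## VI. Error Exponent without Side Information

When $m=0$, the labels are identifiable only up to sign. In this section the loss is $d_\pm(z,y)=\min\{d(z,y),d(z,-y)\}$.

**Theorem 3.** *Let $m=0$.*

1. *If $nI\to\infty$ and $\delta\le1/6$, then $-\log P_e^{\rm soft}=(1+o(1))\,2\delta(1-2\delta)\Gamma$.*
2. *In the regular regime, if $\delta\le\kappa/16$, then $-\log P_e^{\rm hard}=(1+o(1))\,\delta(1-\delta/2)\Gamma$.*
3. *In the regular regime, for every $\delta<1/2$ and every fixed integer $k>1/(1-2\delta)$,*

$$-\log P_e^{\rm soft}\le(1+o(1))\frac{n^2}{2k}\sum_{j=1}^{k-1}c(j/k)\le(1+o(1))\frac{n^2}2\int_0^1c(t)\,dt. \tag{17}$$

Making the whole graph look like an Erdős–Rényi graph costs $(1+o(1))n^2c(1/2)/2$, the value of $C(\nu)$ for $\nu$ uniform on $\mathcal Y$. The bound (17) is strictly smaller. So even as $\delta\to1/2$, the most likely cause of failure is not the disappearance of all structure.

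The range $\delta\le1/6$ cannot be enlarged uniformly in $p,q$. For $q=1-p\to0$, we have $c(1/3)/c(1/2)\to2/3$. The bound (17) with $k=3$, divided by $\Gamma$, then tends to $2/9$. This is less than $2\delta(1-2\delta)$ for $1/6<\delta<1/3$.

### A. Proof of Theorem 3

Let $\delta\le1/6$ and let $S$ be uncoverable. If two members have $d_\pm\ge2\delta$, they support a distribution with $\Psi\ge f(2\delta)$, which suffices for both parts 1 and 2.

Otherwise, fix one member and change the signs of the others so that all lie at distance less than $2\delta$ from it. Sign changes do not affect $\Psi$, because $\Phi=0$. All pairwise distances are now less than $4\delta\le1-2\delta$, and hence less than $2\delta$. The new set is uncoverable for the loss $d$.

For soft decisions, its radius satisfies $2\delta<2\rho<4\delta\le1-2\delta$, so (12) gives $\Psi\ge f(2\delta)$. For hard decisions, Lemma 4 applies. Lemma 1 gives achievability in both cases.

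For the converses, use the pair at distance just above $2\delta$ from Section IV and the set of extensions from Section V. In each set, $d(y,-y')>2\delta$ for all members $y,y'$ when $n$ is large. A decision covering the set for $d_\pm$ would therefore use the same sign for all members, which we have shown to be impossible. Lemma 2 completes parts 1 and 2.

For part 3, set aside fewer than $2k$ nodes with fixed balanced labels. Split the others into $2k$ equal groups arranged on a cycle. Let $y^{(s)}$ be positive on groups $s,\dots,s+k-1$ and negative on the other groups.

Fix any decision $z$, and consider $\langle z,y^{(s)}\rangle$ restricted to the grouped nodes. It changes by at most $2n/k$ when $s$ increases by one, and it is negated when $s$ increases by $k$. Hence, for some $s$, the full inner product satisfies

$$|\langle z,y^{(s)}\rangle|\le n/k+2k<(1-2\delta)n.$$

So these $2k$ labelings form an uncoverable set, on which rotations act transitively. Groups at cyclic distance $j$ agree in a fraction $1-j/k$ of them. Lemma 2 gives the first inequality in (17), and concavity of $c$ gives the second. □

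## VII. Polynomial-Time Achievability

**Theorem 4.** *Consider the regular regime with known parameters, either type of decision, and either loss $d$ or $d_\pm$. For every rational $\delta\in(0,1/2)$ and every $\varepsilon>0$, there is a polynomial-time estimator whose error probability is at most $e^{\varepsilon nL}P_e$ for all large $n$.*

The degree of the polynomial depends on $\varepsilon$ and the model constants. The difficulty is that the algorithm must also work on graphs whose probability is of order $e^{-\Theta(nL)}$.

### A. Proof of Theorem 4

We use two published facts.

- There is a semidefinite relaxation of $\|M\|$ whose value lies between $\|M\|$ and $1.8\|M\|$ [16].
- For fixed $\eta>0$, a deterministic polynomial-time algorithm approximates any $M\in[0,1]^{n\times n}$ within $\eta n^2$, in this norm, by a matrix that is block-constant on $O_\eta(1)$ classes of nodes [15], [16].

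**Lemma 5.** *For fixed $\eta,t>0$, put $M_0=e^{2t}$. With probability at least $1-\exp(-t\eta pn^2/2+O(n))$, there is a symmetric matrix $G'$ with entries in $[0,M_0p]$ such that $\|G-G'\|\le\eta pn^2$.*

*Proof.* Suppose there is none. By the minimax theorem, some convex combination $F$ of matrices $(uv^T+vu^T)/2$, with $u,v\in\{\pm1\}^n$, satisfies

$$\Delta(F):=\langle G,F\rangle-M_0p\sum_{i,j}(F_{ij})_+>\eta pn^2.$$

Replace $F$ by the average of $k=\lceil(2M_0/\eta)^2\rceil$ independently sampled terms. In expectation this lowers $\Delta$ by at most $M_0pn^2/\sqrt k$. So one of at most $4^{nk}$ fixed matrices has $\Delta(F)>\eta pn^2/2$.

For each such matrix, the inequality $e^{2tx}-1\le2tM_0x$ on $[0,1]$ gives $\mathbb Ee^{t\Delta(F)}\le1$. Markov's inequality and the union bound finish the proof. □

The set $\mathcal Y$ is uncoverable for large $n$, since $\mathbb E\langle z,Y\rangle^2=O(n)$ for every fixed decision $z$. Evaluating (5) at a single observation with an empty graph gives $P_e\ge e^{-O(nL)}$. We can therefore choose a constant $t$ for which the exceptional probability in Lemma 5 is at most $P_e$.

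Outside that event, minimizing the semidefinite relaxation over the allowed matrices finds $G'$ with $\|G-G'\|\le2\eta pn^2$. Apply the block approximation to $G'/(M_0p)$ with accuracy $\eta/M_0$. Then refine the classes by rounding each $h_i=O(L)$ to a multiple of $\eta L$. By (16), we obtain a function $\tilde\ell$ with

$$\max_{y\in\mathcal Y}|\tilde\ell(y)-\ell(y)|=O(\eta nL),$$

where the implied constant does not depend on $\eta$. The value $\tilde\ell(y)$ depends only on the *type* of $y$, meaning its numbers of positive labels in the $O(1)$ classes.

The algorithm finds the largest coverable superlevel set of $\tilde\ell$ and outputs a decision covering it. Since there are polynomially many types, this takes polynomial time:

- For hard decisions, enumerate the types of $z$ and the joint types of $(z,y)$.
- For soft decisions, we may take $z$ constant on each class. Indeed, if $z$ covers a type, then $\langle z,y\rangle$ has constant sign on that type, because a transposition changes it by at most $4$. Averaging $z$ within classes therefore preserves coverage. It then suffices to test the vertices of an arrangement of polynomially many hyperplanes in a box of fixed dimension.

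If the algorithm fails, the set $\{y:\tilde\ell(y)\ge\tilde\ell(Y)\}$ is uncoverable. Hence $P_Y(\omega)\le e^{O(\eta nL)}\lambda(\omega)$. By (5), the total error probability is at most $(1+2^ne^{O(\eta nL)})P_e$. Taking $\eta$ small proves the theorem. □

## VIII. Conclusion

We have determined how unlikely a large error can be made in community detection with side information. For soft decisions the exponent has a closed form at every tolerance. Maximum likelihood generally misses the optimum, even among balanced labelings, and a polynomial-time algorithm approaches it.

Closed forms remain open for hard decisions with $\delta>\kappa/16$, and for soft decisions without features when $\delta>1/6$. Our estimators also depend on $\delta$, and we do not know whether one estimator is optimal at all tolerances.
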